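# Information Limits for Testing versus Recovering a Subhypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subhypergraph on $n$ vertices is hidden in an $m$-uniform hypergraph on $N$ vertices, with $\limsup n/N<1$. The other edges have independent weights with law $Q$. Testing for the subhypergraph can be possible when recovering it is not. We describe this gap with no regularity condition on the weights beyond absolute continuity. First, let $m$ be fixed, let $n\to\infty$, and let the hidden weights be independent with law $P$. We find the information limit for testing, up to replacing $N$ by $N^{1+\varepsilon}$. To this precision, testing is possible only if a positive fraction of the hidden vertices can be recovered or a U-statistic of bounded order gives a powerful test. Second, for any joint law of the hidden weights, testing is equivalent to a minimal form of recovery, up to a factor $1+\varepsilon$ in $N$. Both reductions are black-box and make polynomially many calls. Third, up to the same factor, U-statistics of any order $d\gg k$ give asymptotically optimal tests whenever the posterior mean of the membership vector is within squared distance $O_P(k)$ of its prior mean, where $k\ge1$.

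## 1. Introduction

A weighted $m$-uniform hypergraph on $[N]=\{1,\dots,N\}$, with $m\ge2$, is a real array $A=(A_e)$ indexed by the $m$-subsets $e$ of $[N]$, called edges. For $U\subset[N]$, write $A_U=(A_e)_{e\subset U}$. Under the null law $\mathbb Q_N$, the weights are independent with law $Q$. Under the alternative $\mathbb P_N$, a set $S^*$ of $n$ vertices is chosen uniformly, and
$$
A_{S^*}\sim\Pi,\qquad A_e\sim Q\ \text{ independently for } e\not\subset S^*. \tag{1}
$$
Here $\Pi$ is any law that is invariant under relabeling and absolutely continuous with respect to $\mathbb Q_n$. We call the model *homogeneous* if under $\Pi$ the weights are independent with a common law $P\ll Q$.

Throughout, $N\to\infty$ and $\limsup n/N<1$, and the parameters may depend on $N$. The phrase *at size $M$* refers to the model with the same $m,n,Q,\Pi$ and $M$ vertices. A larger size makes testing harder, because one can always add null vertices.

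Yuan and Shang [18] studied the homogeneous model, extending work of Hajek, Wu and Xu [9] on graphs. Under a regularity condition, and provided that $n^{m-1}D(P\|Q)\to\infty$, they located the threshold for weak recovery (misclassifying $o(n)$ vertices) at
$$
\binom nm D(P\|Q)=n\log(N/n). \tag{2}
$$
They compared (2) with the testing boundary for Bernoulli weights [19] and found that testing is easier. This leaves two questions. What can a test be using when the subhypergraph cannot be recovered? And is testing a different kind of problem, or only recovery at a lower accuracy?

Testing boundaries have been derived for Bernoulli weights [2, 16, 19], for Gaussian matrices [5], and for matrices whose weights satisfy regularity conditions [4]. General planted graphs with binary edges are treated in [8] for testing and in [13] for recovery. Low-degree limits for Bernoulli hypergraphs are given in [7]. Equivalences between testing and recovery are known for planted cliques [1, 10] and for sparse block models [15], and [14] derives lower bounds for recovery from low-degree bounds for testing. We know of no earlier answer to either question for arbitrary weights.

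Table 1 summarizes our results. Its terms are defined in Section 2.

*Table 1. Testing and recovery of a subhypergraph. The first three rows concern the homogeneous model with $m$ fixed and $n\to\infty$. The last three concern the general model (1).*

| Region | Conclusion |
|---|---|
| (a) $h\to\infty$, or (b) $n^2\le N$ and $\Theta\to\infty$ | A test of bounded order is powerful |
| (c) $\liminf\mathbb E\Psi/(n\log N)>0$ | Partial recovery and testing are both possible |
| None of (a), (b), (c) holds along any subsequence | No test is powerful at size $N^{1+\varepsilon}$ |
| A powerful test exists | Minimal recovery is possible |
| Minimal recovery is possible at size $(1+\varepsilon)N$ | A powerful test exists |
| $R=O_P(k)$, with $k\ge1$ | Tests of order $d\gg k$ are asymptotically optimal at size $(1+\varepsilon)N$ |

The first three rows answer the first question. Outside the region of partial recovery, a statistic that examines boundedly many vertices at a time succeeds whenever testing is possible at size $N^{1+\varepsilon}$. If $n\le N^{1-c}$, the change from $N$ to $N^{1+\varepsilon}$ multiplies $\log(N/n)$ by $1+O(\varepsilon)$, so it preserves the leading constant in a boundary such as (2). Finer results are known in parts of the Bernoulli and Gaussian models, and we do not refine those.

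The next two rows answer the second question: testing is recovery at the lowest accuracy. The last row bounds the order of a nearly optimal test by the number of vertices that can be recovered.

## 2. Main Results

The *risk* of a test is the sum of its two error probabilities. A test is *powerful* if its risk tends to zero. A test has *order $d$* if it rejects when a U-statistic $\sum_{|U|=d}\psi(A_U)$ is positive. The kernel $\psi$ may depend on all the parameters. Such a test takes at most $N^d$ kernel evaluations, and we do not count the cost of constructing the kernel. For binary weights, it thresholds a linear combination of counts of $d$-vertex subhypergraphs.

*Partial recovery* is possible if some estimator $\widehat S$ satisfies $|\widehat S\cap S^*|\ge cn$ and $|\widehat S\setminus S^*|=o(n)$ with high probability (w.h.p.). The letters $c,C$ denote positive constants that do not depend on $N$.

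We use the Hoeffding decomposition by vertices. Let $\mathsf E_i$ integrate out, with respect to $Q$, all edges containing $i$, and let $\nabla_i=I-\mathsf E_i$. These are commuting orthogonal projections of $L^2(\mathbb Q_N)$. Write $\mathsf E_T$ and $\nabla_T$ for their products over $i\in T$. Every $f\in L^2(\mathbb Q_N)$ is the orthogonal sum of the components $f_U=\nabla_U\mathsf E_{U^c}f$. The component $f_U$ depends only on $A_U$, and $\mathsf E_if_U=0$ for $i\in U$.

We begin with the homogeneous model. Fix $\varepsilon\in(0,1]$ and put
$$
\ell=\frac{dP}{dQ},\quad L=\log\ell,\quad \rho=\frac nN,\quad J=\binom nm,\quad b=\log N,\quad d=m^2\lceil 8/\varepsilon\rceil.
$$
Let $\tau=2mb$, $\bar L=\min(L,\tau)$ and $\theta=\log(1/\rho)+\varepsilon b/2$. For a vertex set $U$, let $\Lambda(U)=\prod_{e\subset U}\ell(A_e)$ and $\bar L(U)=\sum_{e\subset U}\bar L(A_e)$. Define
$$
h=J\,\mathbb E_Q\big[(\ell-1)\min\{\rho^m(\ell-1),1\}\big],
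$$
$$
\Theta=\sum_{U\subset S^*,\ |U|\le d}\rho^{|U|}\Lambda(U),\qquad
\Psi=\max_{U\subset S^*}\big\{\bar L(U)-\theta|U|\big\}.
$$
These measure the evidence in single edges, in bounded sets, and in sets of any size. The variables $\Theta$ and $\Psi$ involve only the hidden weights.

**Theorem 2.1 (Testing Limit).** *In the homogeneous model, fix $m$ and $\varepsilon$, and let $n\to\infty$. Consider the conditions*

- *(a) $h\to\infty$;*
- *(b) $n^2\le N$ and $\Theta\to\infty$ in probability;*
- *(c) $\liminf\mathbb E\Psi/(n\log N)>0$.*

*Under (a) or (b), a test of order $2d$ is powerful at size $N$. Under (c), partial recovery is possible and a powerful test exists at size $N$. Conversely, if a powerful test exists at size $M=\lceil N^{1+\varepsilon}\rceil$, then every subsequence has a further subsequence along which (a), (b) or (c) holds.*

Each condition can hold without the other two, already for $m=2$:

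- For (a), take $Q=\mathcal N(0,1)$, $P=\mathcal N(N^{-0.6},1)$ and $n=N^{0.9}$.
- For (b), take $Q=\mathrm{Bern}(N^{-1.68})$, $P=\mathrm{Bern}(N^{-0.14})$ and $n=N^{0.1}$. A path with two edges appears w.h.p. under the alternative and is absent w.h.p. under the null. Tests based on trees go back to [16].
- For (c), take a clique of size $10\log_2N$ in $G(N,1/2)$.

**Corollary 2.2.** *In the setting of Theorem 2.1, assume one of the following:*

- *(i) partial recovery at size $N$ is impossible along every subsequence;*
- *(ii) $\mathrm{Var}_P(L)=O(D(P\|Q))$ and $\limsup J D(P\|Q)/(n\log(N/n))\le1$.*

*If any test is powerful at size $\lceil N^{1+\varepsilon}\rceil$, then a test of order $2d$ is powerful at size $N$.*

The regularity condition of [9, 18] implies the variance bound in (ii). Under that condition, the corollary therefore applies on and below the boundary (2).

The estimator used under (c) is a truncated and penalized form of the likelihood scan of [9, 18]:
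$$
\widehat S\in\arg\max_{U\subset[N]}\big\{\bar L(U)-\theta|U|\big\}. \tag{3}
$$
For the converse, we show that every small subset of $S^*$ is close to a forest of heavy edges. It can then be cut into bounded pieces at little cost.

*Proof of Theorem 2.1.* Put $\bar D=\mathbb E_P\bar L$. We have $\mathbb E_Pe^{-L}\le1$ and $y-1+e^{-y}\ge y^2/(2+y_+)$ for all real $y$. Also $\tau-1\ge\tau^2/(2+\tau)$ for $\tau\ge2$. These facts give the first bound below, and the choice $U=S^*$ in $\Psi$ gives the second:
$$
\mathbb E_P\frac{\bar L^2}{2+\bar L_+}\le\bar D,\qquad J\bar D\le\mathbb E\Psi+2nb. \tag{4}
$$
For $y\le1$ and $s\ge0$, we have $e^{sy}\le1+sy+y^2(e^s-1-s)$. Hence
$$
Y\le1,\ \ \mathbb EY\le\mu,\ \ \mathbb EY^2\le\mu\quad\Longrightarrow\quad\mathbb Ee^{sY}\le\exp(\mu e^s)\ \text{ for } s\ge0. \tag{5}
$$

**(Sufficiency of (a)).** Let $\psi=\min\{\rho^m(\ell-1),1\}$. Then $|\psi|\le1$ and $\psi^2\le\rho^m(\ell-1)\psi$, so
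$$
\mathbb E_Q\psi^2\le\rho^mh/J,\qquad \mathbb E_P\psi^2\le\mathbb E_Q\psi^2+\mathbb E_Q\big[|\ell-1|\psi^2\big]\le2h/J.
$$
The statistic $\sum_e(\psi(A_e)-\mathbb E_Q\psi)$ has mean $0$ under the null and mean $h$ under the alternative. Since $\binom Nm\rho^m\le CJ$, its variance is $O(h)$ under both. Thresholding at $h/2$ gives a powerful test.

**(Sufficiency of (b)).** Let $\Theta_k$ be the part of $\Theta$ with $|U|=k$. For $k<m$, we have $\Theta_k\le(n\rho)^k\le1$. So there is a sequence $K\to\infty$ such that $\max_{m\le k\le d}\Theta_k\ge K$ w.h.p.

For each such $k$, Lemmas 3.3 and 3.4 give a U-statistic $\Phi_k\ge0$ of order $2k$ with
$$
\mathbb E_{\mathbb Q_N}\Phi_k\le C/K,\qquad \mathbb P_N\big(\Theta_k\ge K,\ \Phi_k<\eta^{k+2}/4\big)\le C\eta\quad(0<\eta<1).
$$
Reject when $\sum_k\Phi_k>K^{-1/2}$. The type I error is $O(K^{-1/2})$. Letting $\eta\to0$ slowly shows that the type II error also tends to zero.

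**(Sufficiency of (c)).** Let $x=\mathbb E\Psi\ge cnb$. By (4), $J\bar D\le Cx$. The function $\Psi$ is 1-Lipschitz in each $\bar L(A_e)$, so the Efron–Stein inequality gives
$$
\mathrm{Var}\,\Psi\le J(2+\tau)\bar D=O(bx)=o(x^2).
$$
Thus $\Psi\ge3x/4$ w.h.p. Under the null, $\mathbb E\sum_Ue^{\bar L(U)}\rho^{|U|}\le e^n$, so the maximum in (3) is at most $2n$ w.h.p. This maximum therefore gives a powerful test.

Under the alternative,
$$
\mathbb E\sum_{U\subset[N]}e^{\bar L(U)-\bar L(U\cap S^*)}\rho^{|U\setminus S^*|}\le2^n(1+\rho)^N\le e^{2n}.
$$
So w.h.p. every term is at most $e^{3n}$. Writing $S_1=\widehat S\cap S^*$, we get
$$
\Psi\le\bar L(\widehat S)-\theta|\widehat S|\le\bar L(S_1)-\theta|S_1|-\tfrac12\varepsilon b\,|\widehat S\setminus S^*|+3n.
$$
Since $\bar L(S_1)-\theta|S_1|\le\Psi$, this gives $|\widehat S\setminus S^*|\le6n/(\varepsilon b)=o(n)$. It also gives $\bar L(S_1)\ge x/2$.

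Now apply (5) with $Y=\bar L/\tau$, $\mu=2\bar D/\tau$ and $s=1$. If $\gamma$ is a small constant and $U\subset S^*$ has at most $\gamma n$ vertices, then
$$
\mathbb P\big(\bar L(U)\ge x/2\big)\le\exp\big(2e\gamma^mJ\bar D/\tau-x/(2\tau)\big)\le e^{-x/(4\tau)}\le e^{-cn/(8m)}.
$$
There are at most $(e/\gamma)^{\gamma n}$ such sets. For small $\gamma$, a union bound gives $|S_1|>\gamma n$ w.h.p.

**(Necessity).** Suppose some subsequence has no further subsequence satisfying (a), (b) or (c). Along it, $h=O(1)$ and $\mathbb E\Psi=o(nb)$, so eventually $J\bar D\le3nb$ by (4). Passing to a further subsequence, we may assume that either $n^2>N$, or else $n^2\le N$ and $\mathbb P(\Theta\le C)\ge c$.

The likelihood ratio at size $M$ is $\mathcal L=\mathbb E_{S'}\Lambda(S')$, where $S'$ is a uniform $n$-subset of $[M]$. Under $\mathbb P_M$,
$$
\Xi:=\mathbb E[\mathcal L\mid S^*,A_{S^*}]=\sum_{U\subset S^*}p_U\Lambda(U),\qquad p_U=\mathbb P(S'\cap S^*=U\mid S^*)\le(\rho N^{-\varepsilon})^{|U|}.
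$$
It suffices to show that $\Xi$ is bounded on an event of probability bounded below. Markov's inequality then gives the same for $\mathcal L$, so the optimal risk $\mathbb E_{\mathbb P_M}\min(1,1/\mathcal L)$ does not tend to zero.

*Step 1: heavy and light edges.* Put $\delta=\varepsilon/8$. Call an edge $e\subset S^*$ *heavy* if $L(A_e)>\delta b$, and *light* otherwise. By (4), both of the variables
$$
Y=\mathbf 1\{L>\delta b\},\qquad Y=L\,\mathbf 1\{L\le\delta b\}/(\delta b)
$$
satisfy the hypotheses of (5) with $\mu=2\bar D/(\delta b)$. Here $J\mu\le6n/\delta$. By Lemma 3.1 there is a constant $\gamma>0$ such that, w.h.p., every $U\subset S^*$ with $|U|\le\gamma n$ satisfies
$$
\#\{\text{heavy } e\subset U\}\le\frac{(1+\delta)|U|}{m-1},\qquad\prod_{\text{light }e\subset U}\ell(A_e)\le N^{2\delta|U|}. \tag{6}
$$

*Step 2: bounded pieces.* For a set $F$ of edges, let $v(F)$ be the number of vertices it covers, and let $w(F)=\rho^{v(F)}\prod_{e\in F}\ell(A_e)$. Let $\Theta'$ be the sum of $w(F)$ over the nonempty sets $F$ of at most $m\lceil1/\delta\rceil$ heavy edges. Each of these has $v(F)\le d$. Let $\Xi_1$ be the part of $\Xi$ with $|U|\le n\rho$. We claim that for some constant $K$,
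$$
\mathbb P(\Theta'\le K,\ \Xi_1\le K)\ge c. \tag{7}
$$

Suppose first that $n^2\le N$. Then $\Xi_1\le1$. Condition on the heavy edges and their weights. An edge is heavy with probability $o(1)$, and $P(\ell\le\eta)\le\eta$. So for $\eta\in(0,1)$, a light edge has $\ell\le\eta$ with conditional probability at most $2\eta$.

Call $F$ *spoiled* if its vertex set contains such a light edge. This has conditional probability at most $C\eta$. By Markov's inequality, the unspoiled sets carry at least half of $\Theta'$ with probability at least $1-2C\eta$. An unspoiled $F$ with vertex set $U$ has $\rho^{|U|}\Lambda(U)\ge\eta^{\binom dm}w(F)$, and each $U$ arises from boundedly many $F$. Hence $\Theta'\le C_\eta\Theta$ with probability at least $1-2C\eta$. A small fixed $\eta$ gives (7).

Suppose next that $n^2>N$. Let $\mathcal E$ be the event that $\ell(A_e)\le1+\rho^{-m}$ for all $e\subset S^*$. Since $P(\ell>1+\rho^{-m})\le2h/J$, we have $\mathbb P(\mathcal E)\ge c$. The function $\psi$ used for (a) has $\mathbb E_Q\psi\le0$, so
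$$
\mathbb E_P\min(\ell,1+\rho^{-m})=1+\rho^{-m}\mathbb E_P\psi\le1+\rho^{-m}h/J.
$$
A set of at most $n\rho$ vertices contains at most $\rho^mJ$ edges. Since $\sum_Up_U=1$, it follows that $\mathbb E[\Xi_1;\mathcal E]\le e^h$. Moreover,
$$
\mathbb E_P\big[\ell;\ N^\delta<\ell\le1+\rho^{-m}\big]\le4\rho^{-m}h/J\le C(n\rho)^{-m}.
$$
So the sets $F$ with $j$ edges and $v$ vertices contribute at most $C(n\rho)^{v-mj}$ to $\mathbb E[\Theta';\mathcal E]$. This is bounded, because $v\le mj$ and $n\rho>1$. Markov's inequality gives (7).

*Step 3: the remaining sets.* Work on the events in (6) and (7). Let $|U|=k\le\gamma n$. By (6) and Lemma 3.2, the heavy edges in $U$ split into pieces $F_i$, each of which appears in $\Theta'$. If $I$ is the set of vertices of $U$ that these edges do not cover, then $|I|+\sum_iv(F_i)\le(1+5\delta)k$. Since $\rho\ge1/N$,
$$
\rho^k\Lambda(U)\le N^{7\delta k}\rho^{|I|}\prod_iw(F_i).
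$$
The set $I$ and the collection $\{F_i\}$ determine $U$. Therefore
$$
\sum_{|U|=k}\rho^k\Lambda(U)\le N^{7\delta k}(1+\rho)^n\prod_F\big(1+w(F)\big)\le N^{7\delta k}e^{n\rho+K},
$$
where the product runs over the sets in $\Theta'$. The sizes $n\rho<k\le\gamma n$ thus contribute at most $e^K\sum_{k\ge1}(eN^{-\delta})^k=o(1)$ to $\Xi$.

Finally, $\Theta'\le K$ forces $\ell(A_e)\le N^{2m}$ for all $e\subset S^*$, so $\bar L=L$ on these edges. The sets with $|U|>\gamma n$ contribute at most $2^n\exp(\Psi-\varepsilon\gamma nb/2)$. This tends to zero in probability, because $\Psi\ge0$ and $\mathbb E\Psi=o(nb)$. Hence $\Xi\le K+1$ with probability bounded below. ∎

*Proof of Corollary 2.2.* It suffices to rule out (c) along every subsequence. Theorem 2.1 then shows that the least risk among tests of order $2d$ tends to zero. Under (i), the theorem itself rules out (c).

Under (ii), apply (5) with $Y=(\bar L-\bar D)/\tau$, $\mu=\mathrm{Var}_P(L)/\tau^2$ and $e^s=b$. Then $J\mu b=O(n)$, so
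$$
\mathbb E\max_{U\subset S^*}\big\{\bar L(U)-\mathbb E\bar L(U)\big\}\le\frac{\tau(n\log2+J\mu b)}{\log b}=o(nb).
$$
For large $N$, we also have $\mathbb E\bar L(U)\le(|U|/n)JD(P\|Q)\le\theta|U|$. Hence $\mathbb E\Psi=o(nb)$. ∎

We now turn to the general model (1), in which $m$ may also vary. A *score* is a possibly randomized vector $v=v(A)\in\mathbb R^N$. Let $\bar v$ be its average outside $S^*$, and define
$$
\sigma(v)=\frac{\sum_{i\in S^*}(v_i-\bar v)}{\big(\sum_{i\notin S^*}(v_i-\bar v)^2\big)^{1/2}}.
$$
We read $x/0$ as $+\infty$ for $x>0$ and as $0$ otherwise. *Minimal recovery* is possible if some score has $\sigma(v)\to\infty$ in probability.

For a short list of vertices, $\sigma$ is essentially the number of correct entries in excess of chance, divided by the square root of the number of false entries. Partial recovery implies minimal recovery. So does naming a single hidden vertex w.h.p.

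**Theorem 2.3 (Testing and Minimal Recovery).** *Consider model (1) and fix $\varepsilon\in(0,1]$. If a powerful test exists at size $N$, then minimal recovery is possible at size $N$. Conversely, if minimal recovery is possible at size $M=\lceil(1+\varepsilon)N\rceil$, then a powerful test exists at size $N$. Each reduction calls the given procedure $N^{O(1)}$ times, on arrays built from the data and fresh samples from $Q$.*

The first reduction needs only a sampler for $Q$. The second also needs two slowly growing tuning sequences, which depend on the rate at which $\sigma\to\infty$. Given these, and an efficient sampler, the equivalence also holds among polynomial-time procedures.

The first reduction combines the hybrid argument [17] with the Hellinger process [11]. The second uses null vertices as controls, in the spirit of knockoffs [3].

To *pad* an array to size $M$, add $M-N$ new vertices, called *decoys*. Give every new edge an independent weight with law $Q$, and relabel all vertices uniformly at random. Similar embeddings are used in [10]. The result $G$ has law $\mathbb P_M$ under the alternative and $\mathbb Q_M$ under the null. Given $G$ and $S^*$, the decoys form a uniform $(M-N)$-subset of the complement of $S^*$, where $S^*=\emptyset$ under the null. In particular, for any vector $v$,
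$$
\mathrm{Var}\Big(\sum_{i\text{ decoy}}v_i\ \Big|\ G,S^*\Big)\le\|v\|_2^2. \tag{8}
$$

*Proof of Theorem 2.3.* **(From a test to a score).** Let $T\in\{0,1\}$ be the test, with $T=1$ meaning rejection. Define
$$
F_j=\frac1N+\mathbb Q_N(T=1\mid A_{[j]}),\quad y_j=\sqrt{F_j/F_{j-1}},\quad a_j=\mathbb E_{\mathbb Q_N}[y_j\mid A_{[j-1]}],\quad v_j=y_j-a_j.
$$
Jensen's inequality gives $a_j\le1$. Since $T$ is powerful, $\kappa:=\log(1/F_0)\to\infty$, and $F_N\ge1/2$ w.h.p. under $\mathbb P_N$.

Work under $\mathbb P_N$, condition on $S^*$ and $A_{S^*}$, and reveal $A_{[1]},A_{[2]},\dots$ in turn. For $j\notin S^*$, the edges revealed at step $j$ are independent of the past and have law $Q$. So $v_j$ has conditional mean $0$ and conditional variance $w_j=1-a_j^2$. Put $V=\sum_{j\notin S^*}w_j$.

The product $\prod_{j\notin S^*}(y_j/a_j)$ has mean one, so it is at most $e^{\kappa/8}$ w.h.p. Using $v_j\ge\log y_j$ and $\log(1/a_j)\ge w_j/2$, we obtain w.h.p.
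$$
\sum_{j\in S^*}v_j\ \ge\ \frac12\log\frac{F_N}{F_0}-\sum_{j\notin S^*}\log y_j\ \ge\ \frac{\kappa-\log2}2-\frac\kappa8+\frac V2\ \ge\ \frac{\kappa+V}4. \tag{9}
$$

For $t\in\{\kappa,2\kappa,4\kappa,\dots\}$, keep those $j\notin S^*$ for which $\sum_{i\le j,\,i\notin S^*}w_i\le t$. This selection is predictable. Over the kept indices, both $\sum v_j^2$ and $(\sum v_j)^2$ therefore have mean at most $t$. With probability $1-O(\kappa^{-1/2})$, both are at most $t^{3/2}$ for all these $t$. Taking the smallest $t\ge V$ gives
$$
\sum_{j\notin S^*}v_j^2+\Big(\sum_{j\notin S^*}v_j\Big)^2\le C(\kappa+V)^{3/2}. \tag{10}
$$
Since $n/(N-n)=O(1)$, (9) and (10) give $\sigma(v)\ge c\kappa^{1/4}$ w.h.p.

Because $1/N\le F_j\le2$, nested simulation with $N^{O(1)}$ calls to $T$ estimates every $v_j$ to within $N^{-2}$ w.h.p. Errors of this size affect only the constants in (9) and (10).

**(From a score to a test).** Choose $t\to\infty$ such that $t^4\le M$ and $\sigma\ge t^2$ w.h.p. at size $M$. One *trial* consists of the following steps.

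- Pad the data and compute the score $v$. Shift and scale it so that $\sum_iv_i=0$ and $\|v\|_2=1$. This does not change $\sigma$. Replace a constant score by any vector with this normalization.
- Draw a vertex $i^*$ with probabilities $v_i^2$, and let $Y=\sum_{i\text{ decoy}}v_i$.
- The trial *passes* if $i^*$ is not a decoy or $Y\le-\varepsilon t/4$.

Under the alternative, put $s=\sum_{i\in S^*}v_i$. Then $\bar v=-s/(M-n)$, and the numerator of $\sigma$ is $sM/(M-n)$. Suppose $\sigma\ge t^2$, so that $s>0$. If $s\le t$, then $i^*$ is a decoy with conditional probability at most
$$
\sum_{i\notin S^*}v_i^2\le Cs^2(t^{-4}+M^{-1})\le Ct^{-2}.
$$
If $s>t$, then $Y$ has conditional mean $(M-N)\bar v\le-\varepsilon t/2$. By (8), the trial then fails with probability at most $Ct^{-2}$. So a trial fails with some probability $\zeta=o(1)$.

Choose $k\to\infty$ with $k(\zeta+t^{-2})\to0$. Run $k$ trials with independent randomness, and reject if all pass. The type II error is at most $k\zeta\to0$.

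Under the null, $\mathbb EY=0$, so (8) shows that w.h.p. no trial has $Y\le-\varepsilon t/4$. Let $g(A)$ be the conditional probability that $i^*$ is a decoy. The type I error is at most $\mathbb E(1-g(A))^k+o(1)$. Once the random relabeling is undone, the padded array and $i^*$ satisfy the hypothesis of Lemma 3.5. That lemma shows that the type I error tends to zero. ∎

Finally, we bound the order of a nearly optimal test in model (1). Let $Z$ be the membership vector of $S^*$ at size $N$, and put
$$
R=\big\|\mathbb E[Z\mid A]-\rho\mathbf 1\big\|_2^2,\qquad \rho=n/N.
$$
If $S'$ is drawn from the posterior, then $\mathbb ER=\mathbb E|S'\cap S^*|-n^2/N$. In this sense $R$ counts the vertices recovered in excess of chance.

**Theorem 2.4 (Order of Optimal Tests).** *In model (1), let $n<N<M$, $k\ge0$ and $1\le d\le M$. At size $M$ there is a test of order $d$ whose risk exceeds the optimal risk by at most*
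$$
\mathbb P_N(R>k)+\frac{3}{(1-n/N)(1-N/M)}\sqrt{\frac{k+1}{d}}.
$$

Taking $M=\lceil(1+\varepsilon)N\rceil$ gives the last row of Table 1. The bound can also be read in reverse. Suppose a powerful test exists at this size, while the least risk among tests of some order $d\to\infty$ tends to one. Then $R>k$ w.h.p. for every $k=o(d)$.

*Proof of Theorem 2.4.* Pad $A\sim\mathbb P_N$ to obtain $G\sim\mathbb P_M$. Let $W$ be the set of original vertices, let $\mathcal E=\{R\le k\}$, and put $r=N/M$. The density of $\mathbb P(G\in\cdot\,,\ \mathcal E)$ with respect to $\mathbb Q_M$ is
$$
\lambda(G)=\binom MN^{-1}\sum_{|U|=N}\Big(\frac{d\mathbb P_N}{d\mathbb Q_N}\mathbf 1\{R\le k\}\Big)(G_U).
$$
Let $\lambda_i$ be the same average over the sets that omit $i$, and let $p=\mathbb E[\mathbf 1_W\mid G,\mathcal E]$. Bayes' rule gives $1-p_i=(1-r)\lambda_i/\lambda$. The function $\lambda_i$ does not depend on the edges containing $i$, and $|1-\sqrt x|\le|1-x|$. Hence, with norms in $L^2(\mathbb Q_M)$,
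$$
\sum_i\|\nabla_i\sqrt\lambda\|^2\le\sum_i\|\sqrt\lambda-\sqrt{\lambda_i}\|^2\le(1-r)^{-2}\,\mathbb E\big[\|p-r\mathbf 1\|_2^2;\ \mathcal E\big]. \tag{11}
$$

Regard $Z$ as a vector in $\mathbb R^M$, and put $a=(M-N)/(M-n)$. We can write
$$
\mathbf 1_W=(1-a)\mathbf 1+aZ+\xi,\qquad\mathbb E[Z\mid G,W]=\rho\mathbf 1_W+\chi.
$$
Here $\|\chi\|_2^2=R$, and $\xi$ is centered given $(G,S^*)$. By (8), $\mathbb E[\langle u,\xi\rangle^2\mid G]\le\|u\|_2^2$ for every $u$.

Let $\bar\xi$ and $\bar\chi$ be the conditional means of $\xi$ and $\chi$ given $G$ and $\mathcal E$. The event $\mathcal E$ is determined by $(G,W)$, and $(1-a\rho)r=1-a$. Therefore
$$
(1-a\rho)(p-r\mathbf 1)=a\bar\chi+\bar\xi.
$$
We have $\|\bar\chi\|_2^2\le k$, and Cauchy–Schwarz gives $\|\bar\xi\|_2^2\le1/\mathbb P(\mathcal E\mid G)$. So (11) is at most
$$
\Gamma:=\frac{2(k+1)}{(1-\rho)^2(1-r)^2}.
$$

The left side of (11) equals $\sum_U|U|\,\|(\sqrt\lambda)_U\|^2$. Hence the symmetric function $g=\sum_{|U|\le d}(\sqrt\lambda)_U$ satisfies $\|\sqrt\lambda-g\|^2\le\Gamma/d$. The test that rejects when $g>1$ has order $d$.

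Where this test disagrees with the rule $\lambda>1$, we have $|\lambda-1|\le|\sqrt\lambda-g|(\sqrt\lambda+1)$. Its risk is therefore at most
$$
\mathbb P(\mathcal E^c)+\mathbb E_{\mathbb Q_M}\min(1,\lambda)+2\sqrt{\Gamma/d}.
$$
Since $\lambda\le d\mathbb P_M/d\mathbb Q_M$, the middle term is at most the optimal risk. ∎

## 3. Proof of Additional Lemmas

### 3.1 Lemmas for the testing limit

**Lemma 3.1.** *Fix $K,\delta>0$. Let $Y_e$ be i.i.d. variables indexed by the $m$-subsets of $[n]$, satisfying the hypotheses of (5) with $J\mu\le Kn$. There is a constant $\gamma>0$ such that, w.h.p. as $n\to\infty$,*
$$
\sum_{e\subset U}Y_e\le\frac{(1+\delta)|U|}{m-1}\qquad\text{for all } U \text{ with } |U|\le\gamma n.
$$

*Proof.* For $|U|=k\ge1$, use (5) with $e^s=(n/k)^{m-1}$. Then $\binom km\mu e^s\le Kk$. The probability that some set of size $k$ violates the bound is at most
$$
(en/k)^k\,e^{Kk}\,(k/n)^{(1+\delta)k}=\big(e^{K+1}(k/n)^\delta\big)^k.
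$$
Choose $\gamma$ with $e^{K+1}\gamma^\delta\le1/2$. The sum over $1\le k\le\gamma n$ tends to zero by dominated convergence. ∎

**Lemma 3.2.** *Let $0<\delta\le1$ and $t=\lceil1/\delta\rceil$. Let $F$ be a set of $m$-edges in which each connected component with $v$ vertices has at most $(1+\delta)v/(m-1)$ edges. Then $F$ can be partitioned into sets $F_i$ of at most $mt$ edges with $\sum_iv(F_i)\le(1+5\delta)v(F)$.*

*Proof.* It suffices to treat one component, with $v$ vertices and $j$ edges. If $j\le t$, use a single piece.

Otherwise, take a depth-first search tree of the line graph, whose nodes are the edges of the component. The children of a node are pairwise disjoint edges that all meet it, so there are at most $m$ of them. Repeatedly remove a minimal rooted subtree with at least $t$ nodes. Each removed subtree has at most $mt$ nodes, and at most one smaller piece remains at the end.

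This gives at most $j/t+1\le2\delta j\le4\delta v$ connected pieces. A connected piece with $j_i$ edges covers at most $(m-1)j_i+1$ vertices. The total is at most $(1+\delta)v+4\delta v$. ∎

The next lemma reweights the terms of $\Theta_k$, so that rare configurations cannot dominate their second moment. The comparison with half-samples is related to the method of Clarkson and Shor [6].

**Lemma 3.3.** *In the homogeneous model, fix $k\ge m$, and let $n\ge2k$ and $K>0$. There is a symmetric kernel $\beta\ge0$ on $k$-vertex arrays with $\mathbb E_{\mathbb Q_k}\beta^2\le CN^{-k}/K$, such that $\phi=\sum_{U\subset S^*,\,|U|=k}\beta(A_U)$ satisfies*
$$
\mathbb E[\phi^{-1};\ \Theta_k\ge K]\le C.
$$
*The constant $C$ depends only on $k$.*

*Proof.* Fix $S^*$ and put $a(U)=\rho^k\Lambda(U)$. For $W\subset S^*$, let $\Theta_k(W)$ be the sum of $a(U)$ over the $k$-subsets of $W$. Given $U$, choose $W_1,W_2\subset S^*$ of size $\lfloor n/2\rfloor$ with $W_1\cap W_2=U$. Define
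$$
g(A_U)=\mathbb E\big[(\Theta_k(W_1)+K)^{-1}\mid A_U\big]\in(0,1/K],\qquad\beta=ag.
$$
By symmetry among the $k$-subsets of $W_1$,
$$
\mathbb E[ag]\le\binom{\lfloor n/2\rfloor}k^{-1}\le Cn^{-k}.
$$
A change of measure now gives $\mathbb E_{\mathbb Q_k}\beta^2=\rho^k\mathbb E[ag^2]\le CN^{-k}/K$.

By Cauchy–Schwarz, $\Theta_k^2\le\phi\sum_Ua(U)/g(A_U)$. On the event $\Theta_k\ge K$, we also have
$$
4\Theta_k^2\ge(\Theta_k(W_1)+K)(\Theta_k(W_2)+K).
$$
The two factors are independent given $A_U$, and the reciprocal of each has conditional mean $g$. Therefore
$$
\mathbb E[\phi^{-1};\ \Theta_k\ge K]\le4\binom nk\mathbb E\Big[\frac ag\cdot g^2\Big]\le C.\qquad∎
$$

The sum $\phi$ cannot be computed without knowing $S^*$. The next lemma replaces it by an observable statistic. Comparing a polynomial with its derivatives is a known device in anticoncentration; see Kane [12].

**Lemma 3.4.** *Fix $k$, and suppose $n\ge2k$ and $n^2\le N$. Let $\beta\in L^2(\mathbb Q_k)$ be symmetric, and let $\phi=\sum_{U\subset S^*,\,|U|=k}\beta(A_U)$. There is a U-statistic $\Phi\ge0$ of order $2k$ such that*
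$$
\mathbb E_{\mathbb Q_N}\Phi\le CN^k\,\mathbb E_{\mathbb Q_k}\beta^2,\qquad\mathbb P_N\big(\Phi<\eta^k\phi^2/4\big)\le C\eta\quad(0<\eta<1).
$$
*The constant $C$ depends only on $k$.*

*Proof.* Write the Hoeffding decomposition as $\beta(A_U)=\sum_{T\subset U}\beta_{|T|}(A_T)$. Define
$$
f=\sum_{T\subset[N],\ |T|\le k}\binom{n-|T|}{k-|T|}\beta_{|T|}(A_T),\qquad\Phi=\sum_{T\subset[N]}\mathsf E_T\big[(\nabla_Tf)^2\big].
$$
Then $\sum_{T\subset S^*}f_T=\phi$. The statistic $\Phi$ is symmetric, and it is a sum of terms that each involve at most $2k$ vertices. Orthogonality and $n^2\le N$ give
$$
\mathbb E_{\mathbb Q_N}\Phi\le2^k\|f\|^2\le2^k\sum_{j\le k}N^jn^{2(k-j)}\,\mathbb E_{\mathbb Q_k}\beta^2\le CN^k\,\mathbb E_{\mathbb Q_k}\beta^2.
$$

Now work under $\mathbb P_N$, conditionally on $S^*$ and $A_{S^*}$. From here on, $T$ and $T'$ are disjoint from $S^*$. Put
$$
g_T=\sum_{U:\ U\setminus S^*=T}f_U,\qquad s_j=\sum_{|T|=j}\mathbb Eg_T^2.
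$$
The $s_j$ are almost surely finite by absolute continuity, and $s_0=\phi^2$. The $g_T$ are conditionally orthogonal, and $\nabla_Tf=\sum_{T'\supset T}g_{T'}$. Since $g_T$ depends only on $A_{S^*\cup T}$, we have $\mathsf E_T[g_T^2]=\mathbb Eg_T^2$.

Choose $j\in\{0,\dots,k\}$ to maximize $\eta^{-j}s_j$. Then $s_j\ge\eta^k\phi^2$, and $s_i\le\eta s_j$ for $i>j$. Let
$$
\Delta=\sum_{|T|=j}\mathsf E_T\big[(\nabla_Tf-g_T)^2\big],\qquad\text{so that}\qquad\mathbb E\Delta=\sum_{i>j}\binom ijs_i\le C\eta s_j.
$$
With probability at least $1-C\eta$, we have $\Delta\le s_j/4$. The triangle inequality then gives $\sqrt\Phi\ge\sqrt{s_j}-\sqrt\Delta\ge\sqrt{s_j}/2$. ∎

### 3.2 A lemma for minimal recovery

Under the null, a symmetric rule for choosing a vertex picks a decoy with probability $(M-N)/M$ on average. We need a lower bound that holds for most values of the data.

**Lemma 3.5.** *For $\varepsilon\in(0,1]$ and $\delta>0$ there is $\eta>0$ with the following property for all large $N$. Let $M=\lceil(1+\varepsilon)N\rceil$ and $G\sim\mathbb Q_M$. Let $i^*$ be a random vertex such that the law of $(G,i^*)$ is invariant under relabeling. Then, with probability at least $1-\delta$,*
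$$
\mathbb P\big(i^*\notin[N]\ \big|\ G_{[N]}\big)>\eta.
$$

*Proof.* For $W\subsetneq[M]$, put $u(W)=M\,\mathbb P(i^*=j\mid G_W)$, where $j\notin W$. By invariance, this does not depend on $j$. The sequence $u([t])$, $t<M$, is a nonnegative martingale, and
$$
\mathbb P(i^*\notin W\mid G_W)=(1-|W|/M)\,u(W). \tag{12}
$$
Suppose $\mathbb P(u([N])\le\alpha/4)\ge\delta$ for some $\alpha>0$. We show that $\alpha$ is bounded below in terms of $\varepsilon$ and $\delta$. By (12), this proves the lemma.

Conditional Markov's inequality gives $\mathbb P(u([t])\le\alpha/2)\ge\delta/2$ for $N\le t<M$. Call $t$ a *drop* if $u([t-1])\ge\alpha$ and $u([t])\le\alpha/2$. After a drop, the martingale returns to level $\alpha$ with probability at most $1/2$. So the expected number of drops is at most $2$.

Let $q=\lfloor\varepsilon N/3\rfloor$. Some deterministic $t\in(N,N+q]$ is a drop with probability at most $2/q$. Put
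$$
W=[t],\qquad H=\{i\in W:\ u(W\setminus\{i\})\ge\alpha\}.
$$
By symmetry, $\mathbb E[|H|;\ u(W)\le\alpha/2]\le2t/q\le11/\varepsilon$. With $K=\lceil44/(\varepsilon\delta)\rceil$, it follows that
$$
\mathbb P\big(u(W)\le\alpha/2,\ |H|\le K\big)\ge\delta/4.
$$
Let $I=\{t-q+1,\dots,t\}$ and $\mathcal E=\{u(W)\le\alpha/2,\ H\subset I\}$. Given $|H|$ and $u(W)$, the set $H$ is uniform in $W$. Hence, for large $N$,
$$
\mathbb P(\mathcal E)\ge(\delta/4)(\varepsilon/8)^K.
$$

If $\mathcal E$ occurs and $i^*\notin I$, then $i^*\notin W$ or $i^*\in W\setminus H$. By (12), $\mathbb P(\mathcal E,\ i^*\notin W)\le\alpha/2$. For each $i\in W$, the definition of $u$ gives $\mathbb P(i^*=i,\ i\notin H)\le\alpha/M$. Therefore
$$
\mathbb P(\mathcal E,\ i^*\notin I)\le3\alpha/2.
$$

Let $I'=\{t+1,\dots,t+q\}\subset[M]$. Define $\mathcal E'$ in the same way as $\mathcal E$, with $I'$ in place of $I$ and $(W\setminus I)\cup I'$ in place of $W$. Given $G_{W\setminus I}$, the events $\mathcal E$ and $\mathcal E'$ are independent and equally likely. The vertex $i^*$ cannot lie in both $I$ and $I'$. Hence
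$$
(\delta/4)^2(\varepsilon/8)^{2K}\le\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E')\le3\alpha.\qquad∎
$$
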